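# Every added edge can hurt FCFS matching on a connected non-bipartite graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dynamic matching under First Come First Served on a connected non-bipartite compatibility graph with $n$ nodes. Cadas, Doncel, Fourneau and Bušić showed that adding an edge increases the mean number of waiting items when exactly one independent set is saturated and both endpoints are its neighbors. We prove that this Braess paradox can occur for every such graph and every missing edge. Suitable stable arrival rates make the mean grow by more than any given factor below $(1+\sqrt2)/2$, and this constant is optimal. Adding edges to a stable model never multiplies the mean by more than $n/(2\ln 2)+n/\ln n$, while a single edge can multiply it by $n/(2\ln 2)-O(\sqrt n)$.

For rates that approach the stability boundary along a line, we give a criterion that allows any number of saturated sets. It is necessary and sufficient for almost every direction, provided that the limiting rates are positive and some saturated set contains a different number of endpoints than its neighborhood does.

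## 1 Introduction

A Braess paradox occurs when a network performs worse after it receives a new link. For selfish routing, much is known about where this can happen and how large the loss can be. We address both questions for dynamic matching.

In a matching model, items arrive one at a time and their classes are the nodes of a compatibility graph. Under First Come First Served (FCFS), an arriving item leaves with the oldest compatible item, and waits if there is none. There is a paradox if a new edge increases the stationary mean number of waiting items.

Cadas, Doncel, Fourneau and Bušić [1] discovered this effect. Their main theorem assumes that the arrival rates tend linearly to positive limits, and that exactly one independent set $S$ becomes saturated, meaning that its limiting rate equals that of its neighborhood. It states that there is a paradox if both endpoints of the edge are neighbors of $S$, and none if an endpoint lies in $S$. They leave open the other positions of the edge and the case of several saturated sets of different kinds. They also ask whether a paradox can be found on an arbitrary graph.

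A small example shows that the position of the edge does not always decide. Take a triangle on the nodes $2,3,4$, attach node $1$ to node $2$, and use the rates $(1,2,4-\delta,3)$. Only $\{1,3\}$ is saturated as $\delta\to0$. The edge $(1,4)$ has an endpoint in this set, yet adding it increases the mean by $1/4+o(1)$.

Our contributions, all for FCFS on connected non-bipartite graphs, are as follows.

- **A criterion for any number of saturated sets** (Theorem 1). Along a linear approach to the boundary, the sign of an explicit quantity decides the paradox whenever that quantity is nonzero. In the setting of [1], we determine for every position of the edge whether the paradox occurs always, never or only sometimes. This settles the open positions and corrects one case of [1, Theorem 1].
- **Every missing edge hurts for some stable rates** (Theorem 2). The supremum of the ratio of the two means is at least $(1+\sqrt2)/2$, with equality when the edge completes the graph.
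- **The worst ratio on $n$ nodes is asymptotic to $n/(2\ln2)$** (Theorem 3). The upper bound holds at all stable rates and for any number of new edges. One edge suffices for the lower bound.

Section 2 discusses earlier work and Section 3 describes the model. Section 4 treats quasicomplete graphs. Section 5 proves Theorems 1 and 2, Section 6 proves Theorem 3, and Section 7 concludes. The technical proofs are in the appendices.

## 2 Related Work

Mairesse and Moyal [3] characterized stability on general graphs, and Moyal, Bušić and Mairesse [4] found the product form under FCFS. Comte [5] derived recursions for performance measures and a heavy-traffic limit. The geometry of the stability region is studied in [6].

The closest works are [1] and its sequel [2], which studies the paradox under greedy policies. Our references to [1] are to the preprint of September 2020. We know of no earlier result that gives a paradox for every missing edge or determines the worst ratio. The latter question is modeled on Roughgarden's result for selfish routing [13].

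For bipartite FCFS queues and redundancy systems, heavy traffic with several bottlenecks is analyzed in [7, 8, 9]. Hillas, Caldentey and Gupta [8] exhibit a Braess paradox in that setting. Our construction in Section 6 uses an idea from [7, 8]: a link between critically loaded components orders their waiting times.

Lemmas 1 and 2 are tools, for which we claim no novelty. The first rewrites the product form as an exponential integral over a cone, and the second is a limit of the kind found in [7, 8, 9]. In Lemma 3, part (a) uses a decomposition in the style of Adan and Weiss [12]. Part (b) is a non-asymptotic form of the workload bound of Bušić and Meyn [10] and Nguyen, Bušić and Meyn [11], where the constant $\ln 2$ arises for unit costs.

## 3 Model Description

Throughout, $\mathcal G=(\mathcal V,\xi)$ is a simple connected non-bipartite graph with $n$ nodes. We write $\mathcal E(U)$ for the set of neighbors of $U\subseteq\mathcal V$. Independent sets are nonempty.

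The classes of successive arrivals are independent, with probabilities proportional to a vector of rates $\alpha$. We do not normalize $\alpha$, since its scale plays no role. Put
$$\alpha(U)=\sum_{i\in U}\alpha_i,\qquad \Delta(I)=\alpha(\mathcal E(I))-\alpha(I).$$
We call $\alpha$ *stable* if it is positive and $\Delta(I)>0$ for every independent set $I$. The state is the word formed by the waiting classes, oldest first, and $Q$ is its length.

**Proposition 1** ([4, Theorem 1] and [1, Proposition 4]). *If $\alpha$ is stable, the chain is positive recurrent, with stationary distribution*
$$\pi(w_1\cdots w_\ell)=\pi_0\prod_{k=1}^{\ell}\frac{\alpha_{w_k}}{\alpha(\mathcal E(\{w_1,\dots,w_k\}))}.\tag{1}$$
*Let $\mathbf i=(i_1,\dots,i_p)$ range over all orderings of all independent sets. Put $I_k=\{i_1,\dots,i_k\}$ and $T_{\mathbf i}=\prod_{k=1}^p\alpha_{i_k}/\Delta(I_k)$. Then*
$$\frac1{\pi_0}=1+\sum_{\mathbf i}T_{\mathbf i},\qquad \mathbb E[Q]=\pi_0\sum_{\mathbf i}T_{\mathbf i}\sum_{k=1}^p\frac{\alpha(\mathcal E(I_k))}{\Delta(I_k)}.\tag{2}$$

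Let $u,v$ be distinct non-adjacent nodes, and let $\overline{\mathcal G}$ be $\mathcal G$ with the edge $(u,v)$ added. A bar marks the quantities of $\overline{\mathcal G}$. Rates that are stable for $\mathcal G$ are stable for $\overline{\mathcal G}$. There is a *Braess paradox* if $\mathbb E[\overline Q]>\mathbb E[Q]$. The *Braess ratio* of the edge is
$$\mathcal R(\mathcal G,uv)=\sup\left\{\mathbb E[\overline Q]/\mathbb E[Q]:\alpha\text{ is stable for }\mathcal G\right\}.$$

## 4 Quasicomplete Graphs

We begin with complete graphs that lack one edge. They will turn out to have the smallest possible Braess ratio.

In a complete multipartite graph, all waiting items belong to one part $P$. With $t_P=\alpha(P)/\Delta(P)$, summing the geometric series in (1) gives
$$\mathbb E[Q]=\frac{\sum_Pt_P(1+t_P)}{1+\sum_Pt_P}.\tag{3}$$
We also use the elementary fact that
$$\max_{s\ge0}\frac{1+s}{1+s^2}=\frac{1+\sqrt2}{2},\quad\text{attained at }s=\sqrt2-1.\tag{4}$$

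**Proposition 2.** *If $n\ge4$ and $\overline{\mathcal G}$ is complete, then $\mathcal R(\mathcal G,uv)\le(1+\sqrt2)/2$.*

*Proof.* Normalize $\alpha(\mathcal V)=1$. In $\overline{\mathcal G}$ we have $t_i=\alpha_i/(1-2\alpha_i)$ and $\mathbb E[\overline Q]=A/Z$, where $Z=1+\sum_it_i$ and $A=\sum_it_i(1+t_i)\le Z^2$.

In $\mathcal G$, the nodes $u,v$ form one part, with $t=(\alpha_u+\alpha_v)/(1-2\alpha_u-2\alpha_v)$. Thus $d=t-t_u-t_v>0$. With $s=d/Z$,
$$\mathbb E[Q]=\frac{A+d+t^2-t_u^2-t_v^2}{Z+d}\ge\frac{A+d^2}{Z+d}\ge\frac AZ\cdot\frac{1+s^2}{1+s}.$$
The claim follows from (4). ∎

## 5 Arbitrary Graphs

We first express the addition of an edge as a conditioning. Define
$$C=\{y\in\mathbb R^{\mathcal V}:y_i+y_j\le0\text{ for all }(i,j)\in\xi\},\qquad \phi(y)=\sum_{i:\,y_i>0}(1+\alpha_iy_i).$$
For an independent set $I$, let $r^I=\mathbf 1_I-\mathbf 1_{\mathcal E(I)}$.

**Lemma 1.** *The cone $C$ is generated by the vectors $r^I$ and $-\mathbf 1_{\{j\}}$. Hence $\alpha$ is stable if and only if $\alpha\cdot y<0$ on $C\setminus\{0\}$. In that case $\pi_0\left(\prod_i\alpha_i\right)e^{\alpha\cdot y}$ is a probability density on $C$, and a vector $Y$ with this density satisfies $\mathbb E[Q]=\mathbb E[\phi(Y)]$.*

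*Proof.* See Appendix A.

Let $h(y)=y_u+y_v$, $C_-=C\cap\{h\le0\}$ and $C_+=C\cap\{h\ge0\}$. Both cones have full dimension, because $C$ contains the negative orthant and $h(r^{\{u,v\}})=2$. The cone of $\overline{\mathcal G}$ is $C_-$, so
$$\mathbb E[\overline Q]=\mathbb E[\phi(Y)\mid Y\in C_-],\qquad \mathbb P(Y\in C_-)=\pi_0/\overline\pi_0.\tag{5}$$

**Assumption 1.** The rates $\alpha=a+\delta b$ are stable for all $0<\delta\le\overline\delta$, where $\overline\delta>0$.

An independent set $S$ is *saturated* if $a(S)=a(\mathcal E(S))$. Unlike [1], we allow any number of saturated sets, and entries of $a$ may vanish. The *score* of $S$ is
$$h(r^S)=|\{u,v\}\cap S|-|\{u,v\}\cap\mathcal E(S)|.$$

We have $a\cdot y\le0$ on $C$. Let
$$F=\{y\in C:a\cdot y=0\},\qquad F_\pm=F\cap C_\pm.$$
The face $F$ is generated by the $r^S$ with $S$ saturated and the $-\mathbf 1_{\{j\}}$ with $a_j=0$. For any $a$ that is nonpositive on $C$, checking the generators shows that Assumption 1 holds for some $\overline\delta$ exactly when $b\cdot y<0$ on $F\setminus\{0\}$. We call these directions $b$ *admissible*. They form an open set.

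Put $\psi(x)=\frac12\sum_ia_i|x_i|$. For a polyhedral cone $D\subseteq F$, define
$$q(D)=\frac{\int_D\psi(x)e^{b\cdot x}\,dx}{\int_De^{b\cdot x}\,dx},\qquad q(\{0\})=0,$$
where $dx$ is Lebesgue measure on the span of $D$.

This is an explicit rational function of $b$, continuous on the admissible set. Indeed, divide $D$ into simplicial cones, each contained in an orthant. A piece with generators $g_k$ contributes a constant times $\prod_k(-b\cdot g_k)^{-1}$ to the denominator. It contributes the same amount, multiplied by $\sum_k\psi(g_k)/(-b\cdot g_k)$, to the numerator.

**Lemma 2.** *Under Assumption 1, for each $D\in\{C,C_-,C_+\}$,*
$$\lim_{\delta\to0}\delta\,\mathbb E[\phi(Y)\mid Y\in D]=q(D\cap F).$$

*Proof.* See Appendix B.

We can now state the criterion.

**Theorem 1.** *Under Assumption 1, let $\Gamma=q(F_-)-q(F_+)$.*

*(a) If $\Gamma>0$, there is a Braess paradox for all small $\delta$. If $\Gamma<0$, then $\mathbb E[\overline Q]<\mathbb E[Q]$ for all small $\delta$.*

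*Suppose in addition that $a$ is positive and at least one set is saturated.*

*(b) If all saturated sets have negative score, then $\Gamma>0$. If all have positive score, then $\Gamma<0$.*

*(c) If some saturated set has negative (respectively positive) score, then $\Gamma>0$ (respectively $\Gamma<0$) on a nonempty open set of admissible directions. In either case, for almost every admissible $b$, there is a paradox for all small $\delta$ if and only if $\Gamma>0$.*

*Proof.* (a) By (5),
$$\mathbb E[\overline Q]-\mathbb E[Q]=\mathbb P(Y\in C_+)\Big(\mathbb E[\phi(Y)\mid Y\in C_-]-\mathbb E[\phi(Y)\mid Y\in C_+]\Big).$$
The first factor is positive. By Lemma 2, the second factor multiplied by $\delta$ tends to $\Gamma$.

(b) Since $a$ is positive, $\psi$ is a norm and $F$ is generated by the saturated vectors $r^S$. If all scores are negative, then $F_-=F$ and $F_+=\{0\}$, so $\Gamma=q(F)>0$. The other case is symmetric.

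(c) Suppose that some score is negative. The pointed polyhedral cone $F$ then has an extreme ray $\mathbb R_+g$ with $h(g)<0$. Choose $b_0$ that is nonpositive on $F$ and vanishes there exactly on this ray. Take $b=b_0+\varepsilon b_1$ with $b_1$ admissible, and let $\varepsilon\downarrow0$.

Since $b_0$ is negative on $F_+\setminus\{0\}$, the value $q(F_+)$ stays bounded. On $F_-$, the function $e^{b\cdot x}\le1$ increases to $e^{b_0\cdot x}$. This limit is constant along $g\in F_-$, so its integral is infinite. The normalized measure on $F_-$ therefore gives vanishing mass to every bounded set, and $q(F_-)\to\infty$.

Thus $\Gamma>0$ at some admissible direction, and by continuity near it. The case of a positive score is symmetric. In both cases $\Gamma$ is a nonzero rational function of $b$. It vanishes only on a null set, and (a) applies elsewhere. ∎

The four-node example of [1, Section 4] has $a=(\frac14,\frac14,\frac12,0)$ and two saturated sets, so it lies outside the main theorem of [1]. There $q(F_-)=\frac14$, $q(F_+)=\frac18$ and $q(F)=\frac5{24}$. We recover both the paradox and the limit $\delta(\mathbb E[\overline Q]-\mathbb E[Q])\to\frac1{24}$ computed in [1].

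In the setting of [1], only score zero remains.

**Proposition 3.** *Under Assumption 1, suppose that $a$ is positive and that $S$ is the only saturated set. If $S$ has score zero, then $\mathbb E[\overline Q]-\mathbb E[Q]$ tends to the finite limit $\overline\kappa-\kappa$ given by (7). For each of the two positions of the edge with score zero, there are models where this limit is positive and models where it is negative.*

*Proof.* See Appendix C.

Write $R=\mathcal V\setminus(S\cup\mathcal E(S))$. For positive $a$ and a single saturated set, we obtain the following classification.

| Position of $u,v$ | Score | Paradox for small $\delta$ | Status in [1] |
|---|---|---|---|
| both in $\mathcal E(S)$ | $-2$ | always | proved |
| one in $\mathcal E(S)$, one in $R$ | $-1$ | always | open |
| both in $R$ | $0$ | depends on the model | open |
| one in $S$, one in $\mathcal E(S)$ | $0$ | depends on the model | stated as never |
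| one in $S$, the other in $S\cup R$ | $1$ or $2$ | never | proved |

The fourth row shows that the second assertion of [1, Theorem 1] needs the hypothesis that the edge enlarges $\mathcal E(S)$. As we recall, later versions of that work include this hypothesis.

We now show that neither the graph nor the choice of the edge can rule out the paradox.

**Theorem 2.** *For every connected non-bipartite graph $\mathcal G$ and every missing edge $(u,v)$,*
$$\mathcal R(\mathcal G,uv)\ge\frac{1+\sqrt2}{2}.$$
*Equality holds when $\overline{\mathcal G}$ is complete, so the constant is optimal for every $n\ge4$.*

*Proof.* By Proposition 2, only the inequality needs proof.

**Step 1: reduction to a nearly bipartite graph.** A shortest path from $u$ to $v$ is induced. Extend its node set to a maximal set $B$ that induces a connected bipartite graph. Let $\chi:B\to\{\pm1\}$ be the proper coloring with $\chi(u)=1$. Since $\mathcal G$ is connected and non-bipartite, some node $c\notin B$ is adjacent to $B$. By maximality, $c$ has neighbors of both colors. Hence $B\cup\{c\}$ induces a connected non-bipartite graph.

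It suffices to treat this subgraph. To see this, restore the other nodes one at a time, each adjacent to a node already present. Given stable rates on the current graph, give the new node $j$ the rate $\varepsilon$. As $\varepsilon\to0$, every $\Delta(I)$ has a positive limit, which is its old value if $j\notin I$. The terms of (2) with $j$ in $\mathbf i$ are $O(\varepsilon)$. So the extended rates are stable, and both means tend to their old values. Restoring a node therefore cannot decrease $\mathcal R$.

Assume from now on that $\mathcal V=B\cup\{c\}$. By Lemma 2,
$$\mathcal R(\mathcal G,uv)\ge q(F_-)/q(F)\tag{6}$$
for all $a,b$ that satisfy Assumption 1 and $q(F)>0$.

If $F$ is the nonnegative orthant in some linear coordinates on its span, an admissible $b$ can make these coordinates independent exponential variables with any prescribed means. Put $s=\sqrt2-1$. The mean absolute difference of independent exponentials with means $s$ and $1$ is $(1+s^2)/(1+s)$.

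**Step 2: the case $\chi(v)=1$.** Define $a$ by $a\cdot y=\sum(y_i+y_j)$, summed over the edges inside $B$. Since $B$ is connected, $F$ consists of the vectors with $y|_B=x\chi$ and $y_c\le-|x|$, where $x\in\mathbb R$. It is an orthant in the coordinates
$$\zeta_1=(x-y_c)/2,\qquad \zeta_2=(-x-y_c)/2.$$
Give them means $s$ and $1$. On $F$, the function $\psi$ is a positive multiple of $|x|=|\zeta_1-\zeta_2|$, and $F_-=\{\zeta_1\le\zeta_2\}$. By memorylessness, the conditional mean of $|x|$ on $F_-$ is $1$. Thus $q(F_-)/q(F)=(1+s)/(1+s^2)$, and (4) applies.

**Step 3: the case $\chi(v)=-1$.** Delete $u$ and its neighbors from $B$, and let $B_2$ be the component of $v$ in what remains. Put $B_1=B\setminus B_2$.

The set $B_1$ is connected and contains an edge, since it consists of $u$, its neighbors in $B$, and components attached to those neighbors. The set $B_2$ also contains an edge, since a neighbor of $v$ in $B$ has color $+1$ and differs from $u$. There are edges between $B_1$ and $B_2$, and each joins a node of color $-1$ in $B_1$ to a node of color $+1$ in $B_2$.

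Let $a\cdot y$ be a combination, with positive weights, of all the sums $y_i+y_j$ over edges inside $B_1$ or inside $B_2$. Let $m_1$ and $m_2$ be the total weights in the two sets. On $F$ we have $y|_{B_1}=x_1\chi$, $y|_{B_2}=x_2\chi$ and
$$\psi=m_1|x_1|+m_2|x_2|.$$
The edges between the two sets impose $x_2\le x_1$, that is, $h=x_1-x_2\ge0$.

Let $k$ be the smallest index such that $c$ has a neighbor of color $+1$ in $B_k$. Let $l$ be the largest index such that $c$ has a neighbor of color $-1$ in $B_l$. Since $x_2\le x_1$, the constraints at $c$ reduce to $y_c\le-x_k$ and $y_c\le x_l$. Hence $F$ is an orthant in the coordinates
$$h,\qquad \zeta_1=(x_l-y_c)/2,\qquad \zeta_2=(-x_k-y_c)/2,$$
and $F_-$ is its face $\{h=0\}$. We have $\zeta_1-\zeta_2=x_1-\theta h$, where $\theta=(k+l-2)/2\in\{0,\frac12,1\}$. Therefore
$$\frac{q(F_-)}{q(F)}=\frac{(m_1+m_2)\,\mathbb E|\zeta_1-\zeta_2|}{m_1\mathbb E|\zeta_1-\zeta_2+\theta h|+m_2\mathbb E|\zeta_1-\zeta_2-(1-\theta)h|}.$$

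- If $\theta>0$, take $(m_1,m_2)=(1,\varepsilon)$ and give $(\zeta_1,\zeta_2,h)$ the means $(\varepsilon,1,s/\theta)$.
- If $\theta=0$, take $(m_1,m_2)=(\varepsilon,1)$ and the means $(1,\varepsilon,s)$.

In both cases the ratio tends to $(1+s)/(1+s^2)$ as $\varepsilon\to0$. We conclude by (4) and (6). ∎

## 6 Extensions

We now determine how large the paradox can be, allowing several edges to be added at once. We compare both systems with the quantity
$$M=\max_{I\text{ independent}}\frac{\alpha(I)}{\Delta(I)}.$$

**Lemma 3.** *For all stable rates:*

*(a) $\mathbb E[Q]\le\lfloor n/2\rfloor(1+M)$;*

*(b) $\mathbb E[Q]\ge M\ln2$;*

*(c) $e^{-2\mathbb E[Q]}\le\pi_0\le1/2$.*

*Proof.* See Appendix D.

**Theorem 3.** *Let $\mathcal G$ be connected and non-bipartite with $n$ nodes, and let $\alpha$ be stable for $\mathcal G$. If $\overline{\mathcal G}$ is obtained by adding any set of edges, then*
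$$\frac{\mathbb E[\overline Q]}{\mathbb E[Q]}\le\frac n{2\ln2}+\frac n{\ln n}.$$
*Conversely, for every large $n$ there are such a graph and a single missing edge with*
$$\mathcal R(\mathcal G,uv)\ge\frac n{2\ln2}-O(\sqrt n).$$

*Proof.* **Upper bound.** The identities (5) hold with the cone of $\overline{\mathcal G}$ in place of $C_-$. Since $\phi\ge0$, Lemma 3(c) gives
$$\frac{\mathbb E[\overline Q]}{\mathbb E[Q]}\le\frac{\overline\pi_0}{\pi_0}\le\frac12e^{2\mathbb E[Q]}.$$
If $\mathbb E[Q]\le\frac12\ln n$, this is at most $n/2$.

Suppose that $\mathbb E[Q]>\frac12\ln n$. Adding edges can only remove independent sets and enlarge neighborhoods, so $\overline M\le M$. Parts (a) and (b) then give
$$\frac{\mathbb E[\overline Q]}{\mathbb E[Q]}\le\frac n2\cdot\frac{M+1}{\mathbb E[Q]}\le\frac n{2\ln2}+\frac n{\ln n}.$$

**Lower bound.** Let $m,k\ge1$. Take a clique $K$ with three or four nodes, one of which is called $c$, and disjoint edges $(s_i,t_i)$ for $0\le i\le m+k$. Connect them by the edges
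$$(s_1,c),\qquad (s_{i+1},t_i)\ \ (1\le i<m),\qquad (s_i,t_{i+1})\ \ (m\le i<m+k),\qquad (s_m,t_0).$$
This graph is connected and non-bipartite. The edge to be added is $(s_{m+k},t_0)$.

Let $a=1$ on $K\cup\{s_0,t_0\}$ and $a=\varepsilon$ elsewhere. Then $a\cdot y$ is a positive combination of the sums $y_i+y_j$ over the edges of $K$ and the edges $(s_i,t_i)$. So $F$ is given by $y|_K=0$, $y_{s_i}=-y_{t_i}=x_i$ and
$$0\ge x_1\ge\dots\ge x_m,\qquad x_m\le x_{m+1}\le\dots\le x_{m+k},\qquad x_m\le x_0.$$
On $F$ we have $\psi=|x_0|+\varepsilon\sum_{i\ge1}|x_i|$.

The slacks of these $m+k+1$ inequalities are coordinates in which $F$ is an orthant. Give the first $m$ slacks mean $(\ln2)/m$, the next $k$ mean $L$, and the last mean $1$. Then $x_0$ is the sum of $x_m\le0$ and an independent exponential of mean $1$. Hence, on $F$,
$$\mathbb E|x_0|=\mathbb E[-x_m]-1+2\,\mathbb E[e^{x_m}]=\ln2-1+2\Big(1+\frac{\ln2}m\Big)^{-m}\le\ln2+\frac1m.$$
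The last step uses $\ln(1+z)\ge z-z^2/2$ for $z\ge0$.

The cone $F_-$ has the further constraint $x_{m+k}\le x_0$. It is an orthant in the first $m+k$ slacks and $x_0-x_{m+k}$. The old slack $x_0-x_m$ is the sum of the last $k+1$ of these coordinates. On $F_-$, the $k$ middle slacks therefore have rate $1+1/L$ and the last coordinate has rate $1$. It follows that
$$q(F_-)\ge\frac{k}{1+1/L}+1-\ln2.$$
Letting $\varepsilon\to0$ and then $L\to\infty$ in (6), we obtain
$$\mathcal R(\mathcal G,uv)\ge\frac{k+1-\ln2}{\ln2+1/m}.$$
Finally, take $m=\lfloor\sqrt n\rfloor$ and choose $k$ and $|K|\in\{3,4\}$ so that $n=2(m+k+1)+|K|$. ∎

## 7 Conclusions

Under FCFS on a connected non-bipartite graph, no new edge is safe for all stable arrival rates. On $n\ge4$ nodes, the smallest Braess ratio is exactly $(1+\sqrt2)/2$, and the largest is $(1+o(1))\,n/(2\ln2)$. Along a linear approach to the stability boundary, a nonzero $\Gamma$ decides the paradox however many sets are saturated.

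We have not determined the second-order term of the largest ratio. Our criteria also leave the case $\Gamma=0$ undecided, unless Proposition 3 applies with a nonzero limit. It would be interesting to know whether Theorem 2 has an analog for other greedy policies.

## A Proof of Lemma 1

The listed vectors lie in $C$. Conversely, let $y\in C$ and $t>0$, and put $I_t=\{i:y_i>t\}$ and $N_t=\{j:y_j<-t\}$. Then $I_t$ is independent or empty, and $\mathcal E(I_t)\subseteq N_t$. So $y=\int_0^\infty(\mathbf 1_{I_t}-\mathbf 1_{N_t})\,dt$ is a nonnegative combination of the listed vectors. The claim on stability follows from $\alpha\cdot r^I=-\Delta(I)$.

Consider the measure $(\prod_i\alpha_i)e^{\alpha\cdot y}dy$ on $C$. The negative orthant has mass $1$. Up to a null set, the rest of $C$ is partitioned according to the list $\mathbf i$ of positive coordinates, ordered so that $y_{i_1}>\dots>y_{i_p}>0$.

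Given these coordinates, each other coordinate ranges freely over $y_j\le-\mu_j$. Here $\mu_j$ is the largest positive coordinate at a neighbor of $j$, or $0$ if there is none. Integrating $\alpha_je^{\alpha_jy_j}$ gives $e^{-\alpha_j\mu_j}$.

Put $g_k=y_{i_k}-y_{i_{k+1}}$ for $k<p$, and $g_p=y_{i_p}$. Then
$$\sum_k\alpha_{i_k}y_{i_k}=\sum_k\alpha(I_k)g_k,\qquad \sum_j\alpha_j\mu_j=\sum_k\alpha(\mathcal E(I_k))g_k.$$
The piece therefore has mass $T_{\mathbf i}$, and on it the $g_k$ are independent exponentials with rates $\Delta(I_k)$. The conditional mean of $\phi$ is
$$\sum_k\Big(1+\frac{\alpha(I_k)}{\Delta(I_k)}\Big)=\sum_k\frac{\alpha(\mathcal E(I_k))}{\Delta(I_k)}.$$
Comparison with (2) proves the lemma. ∎

## B Proof of Lemma 2

Let $L$ be the span of $D\cap F$, so that $D\cap L=D\cap F$. Write $y=x/\delta+z$ with $x\in L$ and $z\in L^\perp$. The Jacobian is constant, and
$$\alpha\cdot y=b\cdot x+a\cdot z+\delta\,b\cdot z.$$

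**Domination.** Each generator $g$ of $D$ either lies in $L$ or satisfies $a\cdot g<0$. Hence $a\cdot y\le-\gamma|z|$ on $D$ for some $\gamma>0$. By stability we may also assume that $(a+\overline\delta b)\cdot y\le-\gamma|y|$ on $D$. Since
$$\alpha=(1-\delta/\overline\delta)\,a+(\delta/\overline\delta)(a+\overline\delta b),$$
we get, for $\delta\le\overline\delta/2$ and $y\in D$,
$$\alpha\cdot y\le-\gamma|z|/2-\gamma|x|/\overline\delta.$$
Moreover, $\delta\phi(y)=O(1+|x|+|z|)$, uniformly in $\delta$.

**Pointwise limits.** Since $a\cdot x=0$, we have $\delta\phi(y)\to\sum_ia_i\max(x_i,0)=\psi(x)$.

Write $D$ by finitely many linear inequalities $\ell\le0$. The forms $\ell$ that vanish on $L$ constrain only $z$. They define a cone $D'\subseteq L^\perp$, which has full dimension because it contains the projection of $D$. Each other form is nonzero at almost every $x\in L$, and for small $\delta$ its inequality then reads $\ell(x)<0$. Thus, almost everywhere,
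$$\mathbf 1_D(x/\delta+z)\to\mathbf 1_{D\cap F}(x)\,\mathbf 1_{D'}(z).$$

Apply dominated convergence to the numerator and the denominator of $\delta\,\mathbb E[\phi(Y)\mid Y\in D]$. Both limits contain the finite positive factor $\int_{D'}e^{a\cdot z}dz$, and their ratio is $q(D\cap F)$. If $L$ or $L^\perp$ is $\{0\}$, the corresponding integral means evaluation at $0$. ∎

## C Proof of Proposition 3

**The limit.** Let $r=r^S$, so that $F=\mathbb R_+r$. Call an edge $(i,j)$ *flat* if $r_i+r_j=0$. The other edges have $r_i+r_j<0$, and at least one exists because $-r\notin C$. Define
$$C^0=\{z\in r^\perp:z_i+z_j\le0\text{ on all flat edges}\},\qquad \tau(z)=\max_{(i,j)\text{ not flat}}\frac{z_i+z_j}{|r_i+r_j|}.$$
With $U(z)=z+\tau(z)r$, we have $C=\{U(z)+tr:z\in C^0,\ t\ge0\}$. As in Appendix B, $a\cdot z\le-\gamma|z|$ on $C^0$. Give $z$ the density proportional to $e^{a\cdot z}$ on $C^0$, and set
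$$\kappa=\mathbb E\Big[\sum_{i\in S}(1+a_iU_i)+\sum_{i\in R}(1+a_iU_i)\mathbf 1_{\{U_i>0\}}\Big].\tag{7}$$

Under the law of $Y$, the variables $z$ and $t$ are independent, and $t$ is exponential with rate $\Delta(S)=O(\delta)$. The density of $z$ is proportional to $e^{\alpha\cdot U(z)}=e^{a\cdot z+O(\delta|z|)}$.

If $t>|U|$, then $Y$ is positive on $S$ and negative on $\mathcal E(S)$. Given $z$, the opposite event has probability at most $\Delta(S)|U|$. Hence
$$\mathbb E[\phi(Y)\mid z]=\frac{\alpha(S)}{\Delta(S)}+\sum_{i\in S}(1+\alpha_iU_i)+\sum_{i\in R}(1+\alpha_iU_i)\mathbf 1_{\{U_i>0\}}+O\big(\delta(1+|z|)^2\big).$$
Dominated convergence gives $\mathbb E[Q]=\alpha(S)/\Delta(S)+\kappa+o(1)$.

Since the score is zero, $S$ is independent in $\overline{\mathcal G}$ and has the same neighborhood. It remains the only saturated set, because $F_-=F$. The same expansion holds with $\overline\kappa$, and subtraction gives the limit.

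**One endpoint in $S$ and one in $\mathcal E(S)$.** Take the edges $(1,2),(2,3),(3,4),(2,4)$ and the rates $(1,2,1+x-\delta,x)$ with $x>0$. Add the edge $(1,4)$.

With $\sigma_i=-(y_i+y_{i+1})$, we have $a\cdot y=-\sigma_1-\sigma_2-x\sigma_3$. So $F=\mathbb R_+(1,-1,1,-1)$, and only $S=\{1,3\}$ is saturated. In (7), the $\sigma_i$ are independent exponentials with means $1,1,1/x$, and $U_2+U_4=0$. Thus $U_3=-(\sigma_2+\sigma_3)/2$ and $U_1=U_3+\sigma_2-\sigma_1$. This gives
$$\kappa=2-\frac{2+x}2\Big(1+\frac1x\Big)=\frac12-\frac x2-\frac1x.$$

The graph $\overline{\mathcal G}$ is complete multipartite with parts $S,\{2\},\{4\}$. By (3), $\mathbb E[\overline Q]=t_S-t_2-t_4+o(1)$, where $t_2\to1/x$ and $t_4\to x/4$. Therefore
$$\overline\kappa-\kappa=\frac{x-2}4,$$
which takes both signs. The example of the introduction is $x=3$.

**Both endpoints in $R$.** Let $\mathcal H$ be a graph with stable rates $\beta$, a missing edge $(u,v)$ and a node $c$. Attach new nodes $s,t$ by the edges $(c,t)$ and $(t,s)$, with rates $\alpha_t=\varepsilon$ and $\alpha_s=\varepsilon-\delta$.

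Then $a\cdot y=\beta\cdot y|_{\mathcal H}+\varepsilon(y_s+y_t)$, so only $\{s\}$ is saturated, and $u,v\in R$. In (7), $U|_{\mathcal H}$ has the law of the vector $Y^{\mathcal H}$ of Lemma 1. Also $U_t=-U_c$, and $-(U_s+U_t)$ is exponential with rate $\varepsilon$. Hence
$$\kappa=\mathbb E[Q_{\mathcal H}]+\varepsilon\,\mathbb E[Y^{\mathcal H}_c],$$
and likewise for $\overline\kappa$. As $\varepsilon\to0$, the difference $\overline\kappa-\kappa$ tends to $\mathbb E[\overline Q_{\mathcal H}]-\mathbb E[Q_{\mathcal H}]$. The previous example supplies pairs $(\mathcal H,\beta)$ with either sign. ∎

## D Proof of Lemma 3

**(a)** Call position $k$ of a word a *record* if $w_k$ strictly enlarges the neighborhood of the preceding letters. Let $i_1,\dots,i_p$ be the record letters, and put $N_l=\mathcal E(\{i_1,\dots,i_l\})$. The record letters are distinct and lie outside $N_p$, and $|N_p|\ge p$. Hence $p\le\lfloor n/2\rfloor$.

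Let $J_l=\{j:\mathcal E(\{j\})\subseteq N_l\}$, so that $\mathcal E(J_l)=N_l$. A node of $N_l$ has a neighbor among $i_1,\dots,i_l$, and these letters lie outside $N_l$. So $J_l\cap N_l=\emptyset$, and $J_l$ is independent.

The states with these record letters are exactly the words $i_1v_1\cdots i_pv_p$, where $v_l$ is any word over $J_l$. By (1), given the record letters, the length of $v_l$ is geometric with mean $\alpha(J_l)/\Delta(J_l)\le M$. The conditional mean of $Q$ is therefore at most $p(1+M)$.

**(b)** Let $I$ attain $M$. Put $N=\mathcal E(I)$ and $\rho=\alpha(I)/\alpha(N)=M/(1+M)$. Let $X$ be the number of waiting items with class in $I$ minus the number with class in $N$. Then $Q\ge|X|$.

Every arrival in $I$ increases $X$ by one. Only an arrival in $N$ can decrease $X$, and it does so by one. Balancing the stationary flows between $\{X<k\}$ and $\{X\ge k\}$ shows that $p_k=\mathbb P(X=k)$ satisfies $p_k\ge\rho p_{k-1}$ for all $k\in\mathbb Z$.

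So $p'_k=(p_k-\rho p_{k-1})/(1-\rho)$ is a probability distribution, and
$$p_k=\sum_{j\ge0}(1-\rho)\rho^jp'_{k-j}.$$
In other words, $X$ has the law of a geometric variable $G$ of mean $M$ plus an independent integer. Hence $\mathbb E|X|\ge\inf_{k\in\mathbb Z}\mathbb E|G-k|$.

For $k<0$, this mean exceeds $M$. For $k\ge0$, since $\rho\ge e^{-1/M}$,
$$\mathbb E|G-k|=k-M+2M\rho^k\ge M\min_{x\ge0}\,(x-1+2e^{-x})=M\ln2.$$

**(c)** By (1), the one-letter words have total probability $\pi_0\sum_i\alpha_i/\alpha(\mathcal E(\{i\}))\ge\pi_0$. Thus $\pi_0\le1/2$.

For the lower bound, Lemma 1 gives $\pi_0=\mathbb P(Y\le0)$. Condition on the values $z_i=|Y_i|$, which are almost surely distinct and positive. Let $\Lambda$ be the set of nodes $i$ such that $z_i<z_j$ for every neighbor $j$ of $i$. A choice of signs gives a point of $C$ exactly when all its positive coordinates lie in $\Lambda$. Given $z$, the signs on $\Lambda$ are therefore independent, and $Y_i$ is positive with probability
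$$p_i=\frac{e^{2\alpha_iz_i}}{1+e^{2\alpha_iz_i}}\ge\frac12.$$

Let $H(p)=-p\ln p-(1-p)\ln(1-p)$. Since $H(p_i)\le\ln2\le2p_i$,
$$-\ln(1-p_i)=2p_i\alpha_iz_i+H(p_i)\le2p_i(1+\alpha_iz_i).$$
Summing over $\Lambda$ gives $\mathbb P(Y\le0\mid z)\ge\exp\big(-2\,\mathbb E[\phi(Y)\mid z]\big)$. Jensen's inequality then yields $\pi_0\ge e^{-2\mathbb E[Q]}$. ∎
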